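# Islands of optimal designs for harmonic targets and a characterization of the ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L^2$ tracking of a harmonic target by the solution of Poisson's equation, under the control constraints $0\le u\le1$ and $\int u=m$, in a bounded convex or $\mathcal C^2$ domain $D$. The optimal control is the characteristic function of an open set. When this set reaches $\partial D$, we ask which islands (components compactly contained in $D$) it can have. In a ball it has none. In every other such domain of $\mathbb R^3$, for a suitable target and volume, some of the islands reproduce any given smooth bounded open set up to a diffeomorphism of space, including its knots, links and nested cavities. In the plane, islands occur in every domain but the disc, and all shapes occur if $D$ is not a quadrature domain. The volume can be prescribed if $D$ is not a ball and its boundary has a flat or spherical part.

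*2020 Mathematics Subject Classification.* 31B30, 35B05, 49K20, 49Q10.

*Key words and phrases.* optimal control, topology optimization, biharmonic function, nodal set, quadrature domain.

## 1. Introduction

The object of this paper is the solution of the problem

$$
\min\ \frac12\int_D(y-y^\dagger)^2\quad\text{subject to}\quad -\Delta y=u,\quad y\in H^1_0(D),\quad 0\le u\le1,\quad\int_Du=m. \tag{1.1}
$$

Throughout, $D\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded domain which is convex or of class $\mathcal C^2$, $0<m<|D|$, and the target $y^\dagger\in L^2(D)$ is harmonic. Amstutz and Laurain [3] developed a semismooth Newton method for (1.1) and its semilinear versions. They singled out harmonic targets by showing that $[0<u<1]$ then has empty interior [3, Theorem 4.4]. They regard (1.1) as a topology optimization problem, because its formulation puts no restriction on the topology of the design $\Omega=[u=1]$. We ask whether optimality does.

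Results on optimal sets in related control problems mostly concern regularity. See [4] for finite perimeter and [9] for smoothness of the free boundary. In another direction, a target producing infinitely many switchings in a parabolic problem is constructed in [6]. We know of no result on the topologies that solutions of (1.1) can take.

Prescribed topologies have been studied for nodal sets of elliptic equations. Enciso and Peralta-Salas [8] combine a stable local model with Runge approximation, and we follow this scheme. Canzani and Sarnak [5] realize every nesting tree, and every diffeomorphism type of a component, for the Helmholtz equation. For the biharmonic equation, which is the relevant one here, Gómez-Serrano, Koirala and Logunov [10] recently constructed planar polynomials whose zero sets contain arbitrarily deep nests of loops. In these constructions the solution is subject to no boundary condition, whereas the adjoint state of (1.1) must vanish on a given boundary.

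Our main result is that this boundary decides the answer. Call $\Omega$ *anchored* if its closure meets $\partial D$, and call a component of $\Omega$ an *island* if its closure lies in $D$. In a ball an anchored design has no island (Theorem 6.1). In any other domain of $\mathbb R^3$, every smooth shape is, up to a diffeomorphism of space, a union of islands of an anchored design for some $y^\dagger$ and $m$ (Theorem 6.2). The same holds in planar domains which are not quadrature domains. For a square or a cube it holds for every prescribed $m$. The design may have further components, which we do not control.

The proof has two ingredients. The first is a rigidity theorem: unless $D\subset\mathbb R^3$ is a ball, the biharmonic functions vanishing on $\partial D$ realize every biharmonic Taylor polynomial at almost every point (Theorem 4.4). Its easier planar counterpart is dual in spirit to Hedenmalm's work [12], which links overdetermined biharmonic problems to quadrature domains. Complex isotropic cones explain the difference between the two dimensions, as they do in the reflection problem of Ebenfelt and Khavinson [7]. The second ingredient is that, up to a diffeomorphism, every compact smooth hypersurface is the exact zero set of a biharmonic polynomial in a topological ball (Theorem 5.2). This extends the nests of [10] to arbitrary configurations in space.

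Section 2 gives the optimality conditions, and Section 3 reduces the construction of designs to a question on biharmonic functions. The two ingredients are proved in Sections 4 and 5. Section 6 contains the results on (1.1).

## 2. Problem statement and optimality conditions

For a bounded open set $V$, let $G_V$ be the inverse of the negative Dirichlet Laplacian and $\mathcal P_V$ the harmonic extension operator. The index is omitted when $V=D$. The operator $G$ maps $L^2(D)$ continuously into $(H^2\cap H_0^1)(D)\subset\mathcal C(\overline D)$. By strict convexity, (1.1) has a unique solution $u$. Its adjoint state is

$$p=G(y^\dagger-Gu). \tag{2.1}$$

The following sharpening of [3, Theorem 4.4] uses a standard argument.

**Lemma 2.1.** *There is a unique $\lambda\in\mathbb R$ such that $u=\mathbf 1_{[p>\lambda]}$ a.e.*

*Proof.* By [3, Theorem 2.3] there is $\lambda$ with $u=1$ on $[p>\lambda]$ and $u=0$ on $[p<\lambda]$. We have $p\in H^4_{loc}(D)$ and $\Delta^2p=-u$. The derivatives of a Sobolev function vanish a.e. on its level sets, so $u=0$ a.e. on $[p=\lambda]$. Finally, $\lambda$ is unique because $s\mapsto|[p>s]|$ is strictly decreasing on the range of $p$. □

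The open set $\Omega=[p>\lambda]$ is called the *optimal design*. It is anchored if $\lambda<0$, and it is not anchored if $\lambda>0$.

**Definition 2.2.** A *shape* is a nonempty bounded open set $M\subset\mathbb R^N$ of class $\mathcal C^\infty$, possibly disconnected. A *copy* of $M$ is its image under an orientation preserving $\mathcal C^1$ diffeomorphism of $\mathbb R^N$. A $\mathcal C^2$ function $w$ *displays* $M$ on a compact set $K$ if $w<0$ on $\partial K$, $\nabla w\ne0$ on $K\cap[w=0]$, and $K\cap[w>0]$ is a copy of $M$.

## 3. Construction strategy

### 3.1. Standard results on stability and approximation

We use Thom's isotopy lemma [1, Theorem 20.2] and the Lax–Malgrange theorem [13, Theorems 4.4.5 and 7.3.6] in the following forms.

**Theorem 3.1.** *Let $w$ be $\mathcal C^2$ near a compact set $K$, with $w\ne0$ on $\partial K$ and $\nabla w\neq0$ on $K\cap[w=0]$. If $\tilde w\in\mathcal C^2$ is close enough to $w$ in $\mathcal C^1(K)$, a $\mathcal C^1$ diffeomorphism supported in the interior of $K$ maps $K\cap[w=0]$ and $K\cap[w>0]$ onto the corresponding sets for $\tilde w$. It is smooth if $w$ and $\tilde w$ are.*

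In particular, displaying $M$ on $K$ is stable under small $\mathcal C^1(K)$ perturbations.

**Theorem 3.2.** *If $K$ is compact and $\mathbb R^N\setminus K$ is connected, every function biharmonic near $K$ is a limit in $\mathcal C^1(K)$ of biharmonic polynomials.*

### 3.2. Large targets

We introduce the space
$$\mathcal B:=\{Gh:\ h\in L^2(D),\ \Delta h=0\}.$$
Its elements are biharmonic in $D$ and vanish on $\partial D$.

**Lemma 3.3.** *Let $P\in\mathcal B$ and $\ell\in\mathbb R$ be such that $P-\ell$ displays $M$ on $K\subset D$. Set $m=|[P>\ell]|$ and $y^\dagger=-t\Delta P$. For large $t$, the set $\Omega\cap K$ is a union of islands and a copy of $M$. If $\ell<0$, then $\Omega$ is anchored.*

*Proof.* The adjoint state is $p_t=tP-G^2u_t$, and $G^2u_t$ is bounded in $\mathcal C(\overline D)$ and in $\mathcal C^1(K)$. Hence, for some constant $c$,
$$[P>(\lambda_t+c)/t]\subset\Omega\subset[P>(\lambda_t-c)/t].$$
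Comparing volumes gives $|\lambda_t/t-\ell|\le c/t$. Thus $(p_t-\lambda_t)/t\to P-\ell$ in $\mathcal C(\overline D)$ and in $\mathcal C^1(K)$, and Theorem 3.1 applies. □

## 4. Study of the space $\mathcal B$

### 4.1. Free points

Let $\mathcal Q$ be the space of polynomials of the form $c|x|^2+b\cdot x+e$. If a nonzero element of $\mathcal Q$, real or complex, vanishes on $\partial D$, then $\partial D$ lies in a sphere or a hyperplane. Since $D$ is bounded, it is then a ball.

For $Q\in\mathcal Q$ and $g$ Lipschitz on $\partial D$ we have
$$Q\,\mathcal Pg-\mathcal P(Qg)\in\mathcal B. \tag{4.1}$$
Indeed, this function is in $H^1_0(D)$, and its Laplacian $2\nabla Q\cdot\nabla\mathcal Pg+2Nc\,\mathcal Pg$ is harmonic and square integrable. We complexify $\mathcal B$ when convenient.

For a distribution $f$ with compact support in $D$, define the measure $f^\flat$ on $\partial D$ by $\int g\,df^\flat=\langle f,\mathcal Pg\rangle$. If $f$ annihilates $\mathcal B$, then (4.1) gives
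$$(Qf)^\flat=Qf^\flat\qquad\forall Q\in\mathcal Q. \tag{4.2}$$

**Lemma 4.1.** *Let $f$ be supported in a compact set $K\subset D$ with $D\setminus K$ connected. Then $f^\flat=0$ or $\operatorname{supp}f^\flat=\partial D$.*

*Proof.* The Newtonian potential $v$ of $f-f^\flat$ vanishes outside $\overline D$ and is harmonic outside $K\cup\operatorname{supp}f^\flat$. If a point of $\partial D$ is not in the support, then $v$ vanishes near that point, and hence in $D\setminus K$. Since $v$ is locally integrable outside $K$ and $|\partial D|=0$, it vanishes there as a distribution. Therefore $f^\flat=0$. □

**Definition 4.2.** A point $x_0\in D$ is *free* if, for every biharmonic polynomial $q$ and every $k$, there is $P\in\mathcal B$ with $P-q=O(|x-x_0|^{k+1})$.

Let $\mathbb K$ be the field of fractions of the complex-valued real-analytic functions on $D$. A differential operator is called *reduced* if it is a $\mathbb K$-linear combination of derivatives $\partial^\alpha$ with $\alpha_N\le1$. Finitely many such derivatives of a harmonic polynomial can be prescribed arbitrarily at any point. Hence a nonzero reduced operator does not annihilate all harmonic polynomials.

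**Lemma 4.3.** *Either almost every point of $D$ is free, or $\mathcal B$ is annihilated by an operator*
$$L=L_1+L_2\Delta,\qquad L_1,L_2\ \text{reduced},\quad L_1\ne0. \tag{4.3}$$

*Proof.* The $k$-jet of a biharmonic function $P$ is determined by the values $\partial^\alpha P$, $|\alpha|\le k$, and $\partial^\alpha\Delta P$, $|\alpha|\le k-2$, with $\alpha_N\le1$. Suppose that, for each $k$, these maps $\mathcal B\to\mathbb K$ are independent over $\mathbb K$. Their determinant on suitable elements of $\mathcal B$ is then a nonzero analytic function. Every point outside the zero sets of these countably many determinants is free.

Otherwise we obtain $L$ with $(L_1,L_2)\ne(0,0)$. Since $\Delta\mathcal B$ contains all harmonic polynomials, $L_1\ne0$. □

### 4.2. Rigidity in dimension three

**Theorem 4.4.** *If $D\subset\mathbb R^3$ is not a ball, then almost every point of $D$ is free.*

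*Proof.* We assume that an operator (4.3) annihilates $\mathcal B$ and show that $D$ is a ball.

Let $\mathcal M$ be the space of $\mathbb C$-linear maps from the Lipschitz functions on $\partial D$ into $\mathbb K$. Differential operators with coefficients in $\mathbb K$ act on $\mathcal M$ on the left. Lipschitz functions act on the right by $(a\varphi)(g)=a(\varphi g)$. The two actions commute.

Let $\mathcal H\subset\mathcal M$ consist of the maps $A\mathcal P$, where $A$ is a differential operator. Replacing $\partial_3^2$ by $-\partial_1^2-\partial_2^2$, we write each $a\in\mathcal H$ as $A\mathcal P$ with a unique reduced $A$. The order of $a$ is that of $A$. Its symbol $\sigma(a)=\sigma(A)$ is the class of the principal symbol of $A$ in
$$\mathcal R:=\mathbb K[\zeta_1,\zeta_2,\zeta_3]/(\zeta\cdot\zeta).$$
This graded ring is isomorphic to the ring of even polynomials in two variables over $\mathbb K$, so it is an integrally closed domain. In particular, if $A\ne0$ is reduced and $0\ne a\in\mathcal H$, then $Aa\ne0$ and $\sigma(Aa)=\sigma(A)\sigma(a)$. The elements of $\mathcal H$ of order at most $n$ form a $\mathbb K$-space $\mathcal H_n$ of dimension $(n+1)^2$.

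Evaluating a nonzero $a\in\mathcal H$ at a generic point gives a nonzero measure $f^\flat$, with $f$ supported at that point. By Lemma 4.1,
$$0\neq a\in\mathcal H,\quad a\varphi=0\quad\Longrightarrow\quad\varphi=0. \tag{4.4}$$

Let $\xi_1,\xi_2,\xi_3$ be the coordinate functions on $\partial D$, and set $\xi_4=|\xi|^2$ and $a_0=L\mathcal P=L_1\mathcal P\ne0$. By (4.1),
$$a_0\xi_i=(L_1x_i+2L_2\partial_i)\mathcal P\quad(i\le3),\qquad a_0\xi_4=\big(L_1|x|^2+L_2(4x\cdot\nabla+6)\big)\mathcal P, \tag{4.5}$$
where the products are compositions of operators. These elements belong to $\mathcal H$, and they are nonzero by (4.4).

*Step 1 (the boundary is algebraic):* Suppose that no nonzero polynomial vanishes on $\partial D$. By the argument for (4.4), no nonzero element of $\mathcal H$ is a torsion element of the $\mathbb K[\xi_1,\xi_2,\xi_3]$-module $\mathcal M$.

The space $W=\{Aa_0:\ A\text{ reduced of order}\le n\}$ has dimension $(n+1)^2$. By (4.5), $W$ and the spaces $W\xi_i$ lie in $\mathcal H_{n+k}$, with $k$ independent of $n$. Lemma A.1 yields
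$$(n+k+1)^2\ge(n+1)^2+(n+1)^{4/3},$$
which fails for large $n$. Hence some nonzero $F\in\mathbb C[\xi_1,\xi_2,\xi_3]$ vanishes on $\partial D$.

*Step 2 (symbols of the coordinates):* For each nonzero $b\in\mathcal H$ there are nonzero reduced operators $A,A'$ such that
$$Ab=A'a_0. \tag{4.6}$$
This is the usual growth argument for the Ore condition: two subspaces of dimension $(n+1)^2$ in $\mathcal H_{n+k'}$ intersect nontrivially when $k'$ is fixed and $n$ is large.

Set $\tau_i=\sigma(a_0\xi_i)/\sigma(a_0)$. Multiplying (4.6) by $\xi_i$ shows that $Ab\xi_i$ is a nonzero element of $\mathcal H$. It also shows that $\sigma(b\xi_i)=\sigma(b)\tau_i$ whenever $b\xi_i\in\mathcal H$. We treat the monomials $\xi^\beta$ one at a time, replacing $a$ by $Aa$ at each stage. For every $d$ we obtain a nonzero $a\in\mathcal H$ with
$$a\xi^\beta\in\mathcal H,\qquad\sigma(a\xi^\beta)=\sigma(a)\tau^\beta\qquad\forall\beta\in\mathbb N^4,\ |\beta|\le d. \tag{4.7}$$

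This has two consequences. First, if $F=F_1F_2$, then (4.4) applied to $a$ or to $aF_1$ shows that one factor vanishes on $\partial D$. So we may take $F$ irreducible. Second, if $\sum c_\beta\xi^\beta=0$ on $\partial D$, then the terms of highest degree in $\zeta$ in $\sum c_\beta\tau^\beta$ add up to zero.

*Step 3 (comparison of orders):* Let $k_1=\operatorname{ord}L_1$ and $k_2=1+\operatorname{ord}L_2$. If $L_2=0$ or $k_2<k_1$, then $\tau_i=x_i$ for $i\le3$. This gives $F(x)=0$ in $\mathbb K$, which is absurd. Hence $k_2\geq k_1$, and we set $t=2\sigma(L_2)/\sigma(L_1)\ne0$.

Suppose that $k_2>k_1$. Then $\tau=t\,(\zeta,2x\cdot\zeta)$, and its four components have the same positive degree. Choose a polynomial $\tilde F$ in four variables, of least degree, with $\tilde F(\xi,|\xi|^2)\equiv F(\xi)$. Its leading homogeneous part vanishes at $(\zeta,2x\cdot\zeta)$ for all $x\in D$ and all isotropic $\zeta$, that is, those with $\zeta\cdot\zeta=0$. This part is therefore divisible by $\xi_1^2+\xi_2^2+\xi_3^2$. Replacing that factor by $\xi_4$ lowers the degree of $\tilde F$, a contradiction.

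Thus $k_1=k_2$, and $t$ has degree $-1$. After a change of origin, which does not affect $t$, none of the elements $x_i+t\zeta_i$ is zero. They are then the $\tau_i$, $i\le3$, so that
$$F(x+t\zeta)=0. \tag{4.8}$$

*Step 4 (the boundary is a sphere):* As a polynomial in $t$, (4.8) has the constant term $F(x)$, which is invertible in $\mathbb K$. Hence $1/t$ is integral over $\mathcal R$, and so belongs to $\mathcal R$. As it has degree one,
$$1/t=\gamma(x)\cdot\zeta,\qquad\gamma\in\mathbb K^3.$$
We work in a ball where $\gamma$ is analytic and nonzero, and put $z=x+t\zeta$ for isotropic $\zeta$.

Let $F_*$ be a nonzero polynomial of least degree with $F_*(z)\equiv0$. We differentiate in $x$, and in $\zeta$ along a vector $v$ with $v\cdot\zeta=0$:
$$\nabla F_*(z)+(\nabla F_*(z)\cdot\zeta)\nabla_xt=0,\qquad t\,\nabla F_*(z)\cdot v+(\nabla F_*(z)\cdot\zeta)\,v\cdot\nabla_\zeta t=0.$$
By the first identity and minimality, $\nabla F_*(z)\cdot\zeta$ is generically nonzero. Therefore $v\cdot\nabla_\zeta t=t\,v\cdot\nabla_xt$, which reads
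$$\sum_{i,j}v_i(\partial_i\gamma_j-\gamma_i\gamma_j)\zeta_j=0.$$
Every isotropic vector is thus an eigenvector of the matrix $(\partial_i\gamma_j-\gamma_i\gamma_j)$. The isotropic cone is irreducible and spans $\mathbb C^3$, so this matrix is scalar.

In particular $\gamma$ is a gradient, and we write $\gamma=-\nabla Q/Q$ with $Q$ nonvanishing. The matrix equals $-D^2Q/Q$. Hence the Hessian of $Q$ is scalar at every point, which forces $Q\in\mathcal Q$. Moreover
$$Q(z)=Q(x)+t\,\nabla Q(x)\cdot\zeta=0.$$
For fixed generic $\zeta$, the rational map $x\mapsto z$ has differential $I+\zeta\otimes\nabla_xt$, of rank at least two. The common zero set of $F$ and $Q$ in $\mathbb C^3$ therefore has dimension at least two. As $F$ is irreducible, it divides $Q$. So $Q$ vanishes on $\partial D$, and $D$ is a ball. □

### 4.3. The planar case

We identify $\mathbb R^2$ with $\mathbb C$. The domain $D$ is a *quadrature domain* if there is a function $S$, meromorphic in $D$ with finitely many poles and continuous up to $\partial D$, such that $S(z)=\bar z$ on $\partial D$; see [2].

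**Proposition 4.5.** *If $D\subset\mathbb R^2$ is not a quadrature domain, then almost every point of $D$ is free.*

*Proof.* Otherwise, evaluating (4.3) at a generic point gives a distribution $f$ supported at that point, which annihilates $\mathcal B$ and satisfies $f^\flat\ne0$. By (4.2), $(\bar zf)^\flat=\bar zf^\flat$.

Let $\varphi:D'\to D$ be a conformal map, where $D'$ is bounded by finitely many disjoint circles. It extends to a homeomorphism of the closures. The pullbacks of $f^\flat$ and $(\bar zf)^\flat$ have densities $\partial_\nu v_0$ and $\partial_\nu v_1$, where $v_0,v_1$ are finite combinations of the Green function of $D'$ and its derivatives with respect to the pole.

These functions vanish on $\partial D'$ and extend harmonically across it. Hence $\partial_zv_0\not\equiv0$ and $\partial_zv_1$ are meromorphic near $\overline{D'}$, and $\partial_zv_1=\bar\varphi\,\partial_zv_0$ on $\partial D'$. The quotient is bounded on $\partial D'$, so it has no pole there. The function $S=(\partial_zv_1/\partial_zv_0)\circ\varphi^{-1}$ shows that $D$ is a quadrature domain. □

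**Proposition 4.6.** *If $D$ is a quadrature domain other than a disc, some element of $\mathcal B$ displays a disc on a compact subset of $D$.*

*Proof.* Set $a=\bar z-S$. Away from the zeros and poles of $a$ we have $\Delta\arg a=4\operatorname{Im}(S'/a^2)$.

Suppose that this vanishes identically, and put $S^*(w)=\overline{S(\bar w)}$. The identity
$$\frac{S'(z)}{(w-S(z))^2}=\frac{(S^*)'(w)}{(z-S^*(w))^2}$$
holds for $w=\bar z$, hence locally for independent $z,w$. Fixing $w$ with $(S^*)'(w)\ne0$ and integrating in $z$, we see that $S$ is a Möbius map. Then a nonzero element of $\mathcal Q$ vanishes on $\partial D$, which is excluded.

So there is a point $z_0$ with $\Delta\arg a(z_0)\ne0$. For every holomorphic polynomial $f$ cancelling the poles of $S$, the function $P=\operatorname{Re}(af)$ belongs to $\mathcal B$. Choose the $2$-jet of $f$ at $z_0$ so that $f(z_0)\ne0$ and
$$\arg(af)=\pi/2+c|z-z_0|^2+O(|z-z_0|^3),\qquad c\ne0.$$
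After a change of sign, $P$ has a nondegenerate maximum at $z_0$ with value $0$. We take $P+\delta G1$ with $\delta>0$ small. □

### 4.4. Boundaries with a flat or spherical part

**Proposition 4.7.** *Suppose that $D$ is not a ball and that a nonempty open part of $\partial D$ lies in a hyperplane or a sphere. Let $K\subset D$ be a finite union of disjoint closed balls. Then every function biharmonic near $K$ is a uniform limit on $K$ of elements of $\mathcal B$.*

*Proof.* Let $f$ be a measure on $K$ annihilating $\mathcal B$, and let $0\ne Q\in\mathcal Q$ vanish on the given part of $\partial D$. The measure $(Qf)^\flat=Qf^\flat$ does not have full support, so it vanishes by Lemma 4.1. Since $Q\not\equiv0$ on $\partial D$, the same lemma gives $f^\flat=0$. Then $(|x|^2f)^\flat=0$ by (4.2).

Thus $f$ annihilates $H_1+|x|^2H_2$ for all harmonic polynomials $H_1,H_2$. By Almansi's decomposition these are all the biharmonic polynomials. Theorem 3.2 and the Hahn–Banach theorem conclude the proof. □

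## 5. Zero sets of biharmonic polynomials

A *cell* is a bounded $\mathcal C^\infty$ domain with connected boundary. A *model* on a cell $V$ is a biharmonic function $q\in\mathcal C^\infty(\overline V)$ which vanishes on $\partial V$ and has nonzero gradient on $Z(q):=\overline V\cap[q=0]$.

The next lemma encloses given models in one more nodal hypersurface without creating other zeros. The new hypersurface runs along the old ones, except at narrow openings. Positivity behind it is supplied by large chambers attached at some of these openings.

**Lemma 5.1.** *Let $V$ be a cell, and let $q_1,\dots,q_n$ be models on cells $V_1,\dots,V_n\Subset V$ with disjoint closures. Let $C$ be a finite union of disjoint closed cells, disjoint from $\overline V$. There are a compactly supported smooth diffeomorphism $\Psi$, fixing $C$ pointwise, and a model $q$ on $\Psi(V)$ such that*
$$Z(q)=\Psi\big(\partial V\cup Z(q_1)\cup\dots\cup Z(q_n)\big).$$

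*Proof.* If $n=0$, take $q=G_V1$. Otherwise set $U=\bigcup V_j$ and $d=\operatorname{dist}(\cdot,\partial U)$. Choose signs so that each $q_j$ is negative just inside $\partial V_j$. Together they form a function $G_Uh$, with $h\in\mathcal C^\infty(\overline U)$ harmonic and $|G_Uh|\le\Lambda d$.

Fix a small $\delta>0$. The zero set of $q_0=G_Uh+\delta$ is regular and lies in $U$. It is the image of $\bigcup Z(q_j)$ under a diffeomorphism supported in $V$.

*Step 1 (choice of poles):* Choose a compact set $T_0\subset\partial U$ of surface measure zero such that each $\partial V_j\setminus T_0$ is diffeomorphic to $\mathbb R^{N-1}$. A point or a finite graph on each component will do.

Partition $\partial U$ into sets of positive measure and diameter at most $s$. In the $i$-th set pick a point $\xi_i\notin T_0$, and let $a_i$ be $\delta$ times the measure of that set. Put $H=\sum a_ik_{\xi_i}$, where $k_\xi$ is the Poisson kernel of $U$.

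On each component one has $k_\xi(x)\ge c\,d(x)|x-\xi|^{-N}$ [14]. For small $d+s$, the poles within distance $2(d+s)$ of $x$ have total weight at least $c\delta(d+s)^{N-1}$. Hence $H\ge c\delta\,d/(d+s)$. We can therefore fix $\eta<\delta/\Lambda$ such that, whenever $s\le\eta$,
$$H\ge4\Lambda d\quad\text{in }U\cap[d\le\eta]. \tag{5.1}$$

The zeros of $q_0$ are interior to $U_\eta=U\cap[d\ge\eta]$. Let $\mathcal V$ be an open neighborhood of $q_0$ in $\mathcal C^1(U_\eta)$ on which Theorem 3.1 applies. As $s\to0$, the Riemann sums $H$ converge to $\delta$ in $\mathcal C^1(U_\eta)$. We fix $s\le\eta$ with $G_Uh+H\in\mathcal V$.

Let $T=T_0\cup\{\xi_i\}$ and $\bar h=1+\max|h|$. Choose $g\in\mathcal C^\infty(\partial U)$ with $h\le g\le\bar h$ and $g=\bar h$ near $T$, and set $h_*=\mathcal P_Ug\ge h$. Taking $g=h$ outside a small neighborhood of $T$, we ensure that
$$G_Uh_*+H\in\mathcal V. \tag{5.2}$$
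Fix $r<\eta$ such that $h_*>1/2$ at the points of $\overline U$ within distance $r$ of $T$. Put
$$K=\{x\in\overline U:\operatorname{dist}(x,T)\ge r\}\supset U_\eta.$$

*Step 2 (deformation of $V$):* Let $R$ be a large number, fixed in Step 4 in terms of the preceding data. Place balls $B_i$ of radius $R$, one for each pole and with disjoint closures, far from $\overline V\cup C$.

For small $\varepsilon$, choose smooth closed $(N-1)$-discs $E_j\subset\partial V_j\setminus T_0$ whose interiors contain all points of $\partial V_j$ at distance at least $\varepsilon$ from $T_0$. Since $V\setminus\overline U$ is connected, we can join these discs to $\partial V$ by disjoint arcs in it. Remove from $V$ a thin tube around each arc, together with a thin layer on the outer side of $E_j$.

The poles now lie on the boundary. Join each $\xi_i$ to the south pole of $B_i$ by an exterior arc, keeping the arcs disjoint, away from $C$ and inside a fixed large ball. Add the balls $B_i$ and thin tubes around these arcs, and round the corners.

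Each piece removed or added is a topological ball meeting the previous boundary in a disc. Hence the resulting cell $V_\varepsilon$ is the image of $V$ under a compactly supported diffeomorphism fixing $U_\eta\cup C$. The cells $V_\varepsilon$ are uniformly bounded and have the following properties.

- (a) $U\subset V_\varepsilon$, and the two sets coincide near each point of $\partial U$ at distance greater than $\varepsilon$ from $T$.
- (b) $B_i\subset V_\varepsilon$, and $\partial V_\varepsilon$ contains $\partial B_i$ except for a small southern cap.
- (c) $B_i$ and its tube communicate with the rest of $V_\varepsilon$ only through $\partial U\cap B(\xi_i,\varepsilon)$.

By elliptic regularity, the kernels $k_\xi(x)$ and $G_Uk_\xi(x)$, and their $x$-gradients, are continuous for $(x,\xi)\in\overline U\times\partial U$, $x\ne\xi$. We use this in the following form. If measures $\nu_\varepsilon$ on $\partial U$, carried by the $\varepsilon$-neighborhood of $T$, converge weakly-$*$ to $\nu$, then
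$$\mathcal P_U\nu_\varepsilon\to\mathcal P_U\nu,\qquad G_U\mathcal P_U\nu_\varepsilon\to G_U\mathcal P_U\nu\qquad\text{in }\mathcal C^1_{loc}(\overline U\setminus T). \tag{5.3}$$

*Step 3 (regular part):* Let $h_\varepsilon$ be harmonic in $V_\varepsilon$, equal to $g$ on $\partial V_\varepsilon\cap\partial U$ and to $\bar h$ on the rest of the boundary. These data are smooth for small $\varepsilon$. Set $w_\varepsilon=G_{V_\varepsilon}h_\varepsilon$. In $U$,
$$h_\varepsilon=h_*+\mathcal P_U(h_\varepsilon-g),\qquad w_\varepsilon=G_Uh_\varepsilon+\mathcal P_Uw_\varepsilon.$$
The traces of $h_\varepsilon-g$ and $w_\varepsilon$ on $\partial U$ are uniformly bounded. They vanish outside the $\varepsilon$-neighborhood of $T$, whose measure tends to zero. By (5.3), $h_\varepsilon\to h_*$ and $w_\varepsilon\to G_Uh_*$ in $\mathcal C^1_{loc}(\overline U\setminus T)$.

By the choice of $r$, the function $h_\varepsilon$ is positive on $\partial(V_\varepsilon\setminus K)$ for small $\varepsilon$. Therefore
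$$h_\varepsilon>0\quad\text{in }V_\varepsilon\setminus K. \tag{5.4}$$

*Step 4 (singular part):* Fix $i$. Let $0\le\beta\le1$ be a nonzero smooth bump near the north pole of $B_i$, obtained by scaling a fixed bump on the unit sphere. Set $\omega=\mathcal P_{V_\varepsilon}\beta$ and $v=G_{V_\varepsilon}\omega$.

On $\partial B_i$, the function $\omega$ is at most $1$ and vanishes outside two polar caps. By scaling and Hopf's lemma, on the equatorial disc of $B_i$ we have
$$\omega\le cR^{-1}\operatorname{dist}(\cdot,\partial B_i),\qquad v\ge G_{B_i}\mathcal P_{B_i}\beta\ge c'R\operatorname{dist}(\cdot,\partial B_i).$$
Since $v$ is superharmonic, the maximum principle in $V_\varepsilon$ minus the northern half of $B_i$ gives
$$\omega\le c_0R^{-2}v\quad\text{in }U, \tag{5.5}$$
with $c_0$ independent of $R$ and $\varepsilon$.

Fix a point $z_i$ in the component of $U$ adjacent to $\xi_i$. Multiply $\omega$ and $v$ by the same positive constant so that $v(z_i)=k_{\xi_i}(z_i)$, and write $v_{i,\varepsilon}=v$. Let $\mu_\varepsilon,\nu_\varepsilon\ge0$ be the traces of $\omega,v$ on $\partial U$, viewed as measures. Then
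$$\omega=\mathcal P_U\mu_\varepsilon,\qquad v=\mathcal P_U\nu_\varepsilon+G_U\mathcal P_U\mu_\varepsilon\qquad\text{in }U.$$
Evaluation at $z_i$ and (5.5) bound the masses of both measures on the boundary of that component. Hence $\omega$ and $v$ are bounded, uniformly in $\varepsilon$, on a fixed small cap $U\cap\partial B(\xi_i,r')$ which separates $\xi_i$ from the rest of $T$.

By (c), this cap cuts $B_i$ and its tube off from $V_\varepsilon$. In the remaining part, the maximum principle bounds first $\omega$ and then $v$, uniformly in $\varepsilon$. The masses of $\mu_\varepsilon$ and $\nu_\varepsilon$ outside $B(\xi_i,r')$ therefore tend to zero. Along a sequence $\varepsilon\to0$, the two measures converge to multiples $\mu_i\delta_{\xi_i}$ and $\alpha_i\delta_{\xi_i}$ of the Dirac mass. By (5.3),
$$v_{i,\varepsilon}\to v_i^*:=\alpha_ik_{\xi_i}+\mu_iG_Uk_{\xi_i}.$$

Evaluating at $z_i$ gives $0\le\mu_i\le c_0R^{-2}$ and $\alpha_i=1-\mu_iG_Uk_{\xi_i}(z_i)/k_{\xi_i}(z_i)$. In view of (5.2), we can fix $R$ so large that these relations imply
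$$v_i^*\ge\tfrac12k_{\xi_i}\quad\forall i,\qquad q_*:=G_Uh_*+\sum a_iv_i^*\in\mathcal V.$$

*Step 5 (the zero set):* The function $q=w_\varepsilon+\sum a_iv_{i,\varepsilon}$ is smooth on $\overline{V_\varepsilon}$, biharmonic, and zero on $\partial V_\varepsilon$. Along our sequence it converges to $q_*$ in $\mathcal C^1_{loc}(\overline U\setminus T)$. By (5.1),
$$q_*\ge G_Uh+H/2\ge\Lambda d\quad\text{in }U\cap[d\le\eta].$$
Both $q$ and $q_*$ vanish on $\partial U$ near $K$. Thus, for small $\varepsilon$, we have $q\in\mathcal V$, $q\ge\Lambda d/2$ on $K\cap[d\le\eta]$, and $\nabla q\ne0$ on $K\cap\partial U$.

In $V_\varepsilon\setminus K$ we have $-\Delta q\ge h_\varepsilon>0$ by (5.4), and $q\ge0$ on the boundary of this set. Hence $q>0$ there, and Hopf's lemma gives $\nabla q\ne0$ on $\partial V_\varepsilon\setminus K$.

So $q$ is a model, and $Z(q)$ consists of $\partial V_\varepsilon$ and a small deformation of $[q_0=0]$. We obtain $\Psi$ by composing the initial diffeomorphism with those of Step 2 and Theorem 3.1. □

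**Theorem 5.2.** *Every shape $M\subset\mathbb R^N$, $N\in\{2,3\}$, is displayed by a biharmonic polynomial on a compact set diffeomorphic to a closed ball.*

*Proof.* Let $\Sigma$ be the union of $\partial M$ and a large sphere enclosing it. Each component of $\Sigma$ bounds a cell, and two such cells are nested or have disjoint closures. We treat each component after all those which it encloses.

At each stage we apply Lemma 5.1. The $V_j$ are the maximal treated cells inside the current cell, and $C$ is the union of the closures of the other maximal treated cells. We then replace $\Sigma$ by $\Psi(\Sigma)$. Each maximal treated cell thus carries a model whose zero set is the part of $\Sigma$ in its closure.

At the end we have a model $q$ on a diffeomorphic image $V$ of a ball, and $Z(q)$ is the image of $\Sigma$. Choose its sign so that $q<0$ just inside $\partial V$. As $q$ changes sign across each interior component of $Z(q)$, the set $[q>0]$ is the image of $M$. Hence $q$ displays $M$ on a slightly smaller closed topological ball, and Theorems 3.1 and 3.2 apply. □

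## 6. Topology of optimal designs

### 6.1. The ball

**Theorem 6.1.** *Let $D$ be a ball. For every harmonic target and every $m$, an anchored optimal design has no island.*

*Proof.* By scaling we may take the unit ball. Put $\rho=1-|x|^2$. We claim that $p/\rho$ is subharmonic.

Suppose first that $y^\dagger$ and $u$ in (2.1) are polynomials, with $y^\dagger$ harmonic and $u\ge0$ on $\overline D$. The map $v\mapsto\Delta(\rho v)$ is injective, hence bijective, on polynomials of any bounded degree. Thus $p=\rho v$ with $v$ a polynomial. The function $\kappa=\Delta v$ satisfies
$$\rho\Delta\kappa-8x\cdot\nabla\kappa-(4N+8)\kappa=\Delta^2p=-u.$$
At a minimum point of $\kappa$ on $\overline D$, whether interior or on the boundary, we have $\rho\Delta\kappa-8x\cdot\nabla\kappa\ge0$. Hence $\kappa\ge0$. The general case of the claim follows by $L^2$ approximation of $y^\dagger$ and $u$.

If $\Omega$ is anchored, then $\lambda\le0$. Since $1/\rho$ is convex, $(p-\lambda)/\rho$ is subharmonic. On an island this function would be positive with zero boundary values, which is impossible. □

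Taking $u=0$ and $\pm y^\dagger$ in this argument shows that $P/\rho$ is harmonic for every $P\in\mathcal B$. So a ball has no free point, and the exception in Theorem 4.4 is necessary.

### 6.2. Other domains

**Theorem 6.2.** *Let $M$ be a shape. In each of the following cases there is a harmonic target for which the optimal design is anchored and some of its islands form a copy of $M$.*

1. *$N=3$, $D$ is not a ball, and $m$ is suitably chosen.*
2. *$N=2$, $D$ is not a quadrature domain, and $m$ is suitably chosen.*
3. *$N\in\{2,3\}$, $D$ is not a ball, a nonempty open part of $\partial D$ lies in a hyperplane or a sphere, and $m\in(0,|D|)$ is arbitrary.*

*Proof.* By Theorem 5.2, a biharmonic polynomial $q$ displays $M$ on a compact set $K$.

In the first two cases, Theorem 4.4 or Proposition 4.5 provides a free point $x_0$. The homogeneous parts $q_0,\dots,q_k$ of $q$ are biharmonic. Choose $P_j\in\mathcal B$ with $P_j(x_0+x)=q_j(x)+O(|x|^{k+1})$, and set $P=\sum r^{-j}P_j$. Then
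$$P(x_0+rx)=q(x)+O(r)\quad\text{in }\mathcal C^1(K).$$
For small $r$, and then for $\ell<0$ close to zero, $P-\ell$ displays $M$ on $x_0+rK\subset D$. Lemma 3.3 applies.

In the third case, choose a small closed ball $K_1\subset D$. Choose a finite union $K_2\subset D\setminus K_1$ of disjoint closed balls with $|K_2|>\max(m,|D|-m)$. After a translation and a dilation, $K$ is interior to $K_1$. Fix $\ell\in(-1/2,0)$ such that $q-\ell$ displays $M$ on $K$.

By Proposition 4.7 there are $P_\pm\in\mathcal B$ arbitrarily close to $q$ on $K_1$ and to $\pm1$ on $K_2$. Put $P_s=(1-s)P_-+sP_+$. By interior estimates, $P_s-\ell$ displays $M$ on $K$ for every $s\in[0,1]$. Each $P_s$ is analytic and nonconstant, so $s\mapsto|[P_s>\ell]|$ is continuous. It is less than $m$ at $s=0$ and greater than $m$ at $s=1$. We choose $s$ where it equals $m$ and apply Lemma 3.3. □

The third case contains the setting of the experiments in [3], namely the unit square with $m=1/2$. It also contains a ball from which an arbitrarily thin cap has been cut.

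**Corollary 6.3.** *A bounded convex or $\mathcal C^2$ domain in $\mathbb R^2$ or $\mathbb R^3$ is a ball if and only if, for all harmonic targets and all volumes, no anchored optimal design has an island.*

*Proof.* Theorems 6.1 and 6.2 cover all domains except planar quadrature domains other than discs. For these, apply Proposition 4.6 and Lemma 3.3 with $\ell<0$ close to zero. □

**Remark 6.4.** If the domain may be chosen, the whole design can be a copy of $M$. Take $D=V$ and $P=q$ from the proof of Theorem 5.2, and a small $\ell>0$. Then $P-\ell\le-\ell$ outside $K$, so the uniform convergence in Lemma 3.3 gives $\Omega\subset K$.

We have not decided whether the whole design can be prescribed in a fixed domain. Nor have we determined which shapes occur in planar quadrature domains other than discs, or in unanchored designs in the ball.

## Appendix A. A dimension inequality

Passing to leading monomials in order to linearize an isoperimetric inequality is a known device; see Gromov [11].

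**Lemma A.1.** *Let $\mathbb K$ be a field, and let $W$ be a finite-dimensional $\mathbb K$-subspace of a $\mathbb K[\xi_1,\xi_2,\xi_3]$-module. If $W$ contains no nonzero torsion element, then for some $i$*
$$\dim(W+\xi_iW)\ge\dim W+(\dim W)^{2/3}.$$

*Proof.* The module generated by $W$, taken modulo torsion, embeds in a free module $\mathbb K[\xi]^r$. The resulting map is injective on $W$, so we may assume that $W\subset\mathbb K[\xi]^r$.

Fix a monomial order, and let $X\subset\mathbb N^3\times\{1,\dots,r\}$ be the set of leading monomials of $W$. Then $|X|=\dim W$ and
$$\dim(W+\xi_iW)\ge|X\cup(X+e_i)|\ge|X|+n_i,$$
where $n_i$ is the number of lines of direction $e_i$ meeting $X$.

By the Loomis–Whitney inequality [15], the product of the sizes of the three coordinate projections of a finite set $Y\subset\mathbb N^3$ is at least $|Y|^2$. Their sum is therefore at least $3|Y|^{2/3}$. Summing over the $r$ layers of $X$ gives $n_1+n_2+n_3\ge3|X|^{2/3}$. □
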